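\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Preconditioning of Hybrid ADMM:\\ Exact Rates for Matrix Curvature Bounds and Monotone Operators on Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Li and Giannakis gave a linear rate bound for weighted hybrid ADMM, showed it to be tight when all nodes form a single group, and left the optimal preconditioner open. This paper determines the best contraction factor on every acyclic hybrid graph. The local costs may be nonquadratic or nonconvex, with arbitrary noncommuting matrix bounds on their curvature. A system of linear matrix inequalities gives symmetric weights whose factor is arbitrarily close to the best rate of any span method. Thus ADMM, which exchanges one message per link in each direction, cannot be beaten by momentum, longer memory or more messages. For scalar curvature bounds, and also for Lipschitz monotone operators, the optimum is attained by positive weights given in closed form. These weights apply to graphs with cycles too. There the exponent of the rate is optimal up to a factor $O(\log n)$, and up to a constant on planar networks.
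\end{abstract}

\section{Introduction}
In decentralized optimization, $n$ nodes minimize the sum of their private costs by talking to their neighbors. The alternating direction method of multipliers (ADMM) suits this task because an iteration consists only of local subproblems and local averages. Its weighted hybrid form (WHADMM) averages over groups of nodes and puts a weight on each link between a node and a group~\cite{ma2019}.

The main theorem of Ma, Li and Giannakis~\cite[Theorem~2]{ma2019} states that WHADMM with relaxation $\theta$ contracts by a factor $|1-\theta|+\theta\hat c$. Here $\hat c$ depends on the condition number $\kappa$ of the costs and on the spectrum of the Laplacian. Their bound is shown to be tight for a single group, and only as a bound on ADMM itself. They ask for the best weights, or more generally the best preconditioner.

We prove an inequality of the same form, in a link-weighted norm and under weaker assumptions. On acyclic hybrid graphs, the number that replaces $\hat c$ is the smallest possible for any method built from gradient steps, proximal steps and neighbor communication.

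\subsection{Related works}
\textbf{Decentralized ADMM.}
Global spectral bounds appear in~\cite{shi,makhdoumi}. Exact rates are known asymptotically for a given problem~\cite{iutzeler} and for a quadratic consensus problem~\cite{franca}. Weights have been tuned through upper bounds~\cite{ling} and for quadratic costs~\cite{teixeira}. On a tree, weights equal to the curvature of subtrees solve a known quadratic problem in finitely many steps~\cite{zhang,sinha}. Our closed form also sums over subtrees, but the summands depend on the distance to a center and the costs need not be quadratic.

\textbf{Douglas--Rachford splitting.}
Tight rates for two operators are given in~\cite{gb} for convex functions, along with metric selection, and in~\cite{giselsson} for monotone operators. We move quadratic terms between the costs, a device used in~\cite{scaman} and optimized for two functions in~\cite{briceno}. It amounts to the two-sided transmission conditions of optimized Schwarz methods~\cite{gander}. Splitting schemes are designed by semidefinite programming in~\cite{bassett,miller}. Assigning quadratic energies to links is standard in dissipativity theory~\cite{willems,langbort}.

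\textbf{Optimal methods.}
Let $\chi$ be the condition number of a gossip matrix. The methods of~\cite{scaman,kovalev} need $O(\sqrt{\kappa\chi}\log(1/\epsilon))$ rounds. This is optimal up to a constant on the worst network with a given $\chi$, but need not be optimal on a particular one. The lower bounds of~\cite{arjevani,scaman} let the nodes discover the solution one subspace at a time. We follow that principle, and construct the subspaces from the dual of the weight design problem. This is what makes our two bounds meet.

\subsection{Contributions}
\begin{enumerate}
\item For matrix curvature bounds on an acyclic hybrid graph, we reduce the design of weights to linear matrix inequalities whose number is linear in $n$ (Theorem~\ref{th:matrix}).
\item For scalar bounds, we give the weights and the rate in closed form on every connected graph. This covers minimization as well as monotone problems, such as saddle-point problems (Theorem~\ref{th:scalar}).
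\item On every acyclic hybrid graph, we show that no span method improves either rate (Theorem~\ref{th:lower}). With cycles, we bound the loss of the closed-form design (Corollary~\ref{co:cycles}).
\end{enumerate}

\subsection{Notation}
Variables lie in $\R^{d\times N}$ with the Frobenius inner product, and $d\times d$ matrices act from the left. We write $\|x\|_G^2=\ip{x}{Gx}$. A symmetric $2d\times 2d$ matrix $Q$ is identified with the form $Q(x,y)=\ip{\xi}{Q\xi}$, where $\xi=(x;y)$ is the vertical stack. The Gram matrix of a stack $Y$ is $YY^\tp$, and $\dagger$ denotes the pseudoinverse.

\section{Problem formulation}
\subsection{Problem statement}
Each of $n\ge2$ nodes holds an operator $F_i$ on $\R^{d\times N}$. They seek $x^\star$ with
\begin{equation}\label{eq:problem}
\textstyle\sum_{i=1}^nF_i(x^\star)=0 .
\end{equation}
For $F_i=\nabla f_i$ this is the minimization of $\sum_if_i$. A vector problem with matrix bounds has $N=1$, and a vector problem with scalar bounds has $d=1$. Our guarantees do not depend on $N$.

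\begin{assumption}[Matrix bounds]\label{as:matrix}
$F_i=\nabla f_i$, where $f_i-\frac12\ip{x}{M_ix}$ and $\frac12\ip{x}{L_ix}-f_i$ are convex. The symmetric $d\times d$ matrices satisfy $M_i\prec L_i$ and $\sum_iM_i\succ0$.
\end{assumption}

\begin{assumption}[Scalar bounds]\label{as:scalar}
$d=1$, and $F_i-\alpha_i\Id$ is monotone and $\delta_i$-Lipschitz, where $\delta_i>0$ and $\bar\alpha:=\sum_i\alpha_i>0$.
\end{assumption}

Assumption~\ref{as:scalar} has two cases. In the \emph{gradient case} each $F_i$ is a gradient, so Assumption~\ref{as:matrix} holds with $M_i=\alpha_i$ and $L_i=\alpha_i+\delta_i$. The setting of~\cite{ma2019} is $\alpha_i=\alpha$, $\delta_i=\beta-\alpha$ and $\kappa=\beta/\alpha$. In the \emph{monotone case} nothing more is required. It includes $\alpha_i$-strongly monotone, $\beta_i$-Lipschitz operators, with $\delta_i=(\beta_i^2-\alpha_i^2)^{1/2}$.

Under either assumption $\sum_iF_i$ is continuous and strongly monotone, so $x^\star$ exists and is unique. We measure the size of an instance by
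\[
\mathcal E=\textstyle\|x^\star\|+\sum_i\|F_i(x^\star)\| .
\]

\subsection{Hybrid communication graph}
A \emph{group} is a set of at least two nodes. The \emph{incidence graph} has the nodes $i$ and the groups $j$ as its \emph{vertices}, and a \emph{link} $\ell=\{i,j\}$ whenever $i$ belongs to $j$. We assume that it is connected, and call the hybrid graph \emph{acyclic} if the incidence graph is a tree. A single group is acyclic, and so is an ordinary tree with one group per edge.

We view each link as a segment of length $1/2$, and write $\dist$ for the distance between points of the resulting metric graph. Two nodes of one group are at distance one. In one \emph{round}, all nodes that share a group exchange information.

\begin{definition}
In a \emph{span method}, each node starts with the variable $0$. Between rounds, node $i$ may add variables it holds, multiply them by $d\times d$ matrices, apply $F_i$, and apply $(F_i+W)^{-1}$ for any $d\times d$ matrix $W$ that makes $F_i+W$ bijective. In each round it receives all variables held by the nodes that share a group with it.
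\end{definition}

This is the model of~\cite{scaman}, extended by proximal steps and preconditioning, with no limit on local work or on the number of messages.

\section{Hybrid ADMM with matrix weights}
\subsection{The iteration}
A \emph{design} consists of a subtree of the incidence graph that contains all nodes, a nonsingular symmetric \emph{weight} $W_\ell$ on each of its links, and symmetric \emph{shifts} $\Sigma_v$ on its vertices with $\sum_v\Sigma_v=0$. Set $F_j=0$ for groups. A vertex $v$ with inputs $(s_{v\ell})_{\ell\ni v}$ computes a point and outputs
\begin{equation}\label{eq:vertex}
\begin{aligned}
x_v&=\Big(F_v+\Sigma_v+\sum_{\ell\ni v}W_\ell\Big)^{-1}\Big(\sum_{\ell\ni v}s_{v\ell}\Big),\\
s'_{v\ell}&=2W_\ell x_v-s_{v\ell}.
\end{aligned}
\end{equation}
Let $s=(s_{i\ell})$ collect the inputs of the nodes. The nodes apply~\eqref{eq:vertex} and pass their outputs to the groups. The groups apply~\eqref{eq:vertex} in turn, and their outputs form $\mathcal Ts$. The iteration is
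\begin{equation}\label{eq:iteration}
s^{k+1}=(1-\theta)s^k+\theta\,\mathcal Ts^k .
\end{equation}
We write $x_i^k$ for the point computed from $s^k$. Started at $s^0=0$, this is a span method that takes one round per iteration.

\subsection{Connection to WHADMM}
These formulas make sense on the whole incidence graph. With $W_\ell=\gamma w_\ell I$ and no shifts, the substitution $u_\ell=-s_{i\ell}/\sqrt{w_\ell}$ turns~\eqref{eq:iteration} into the dual Douglas--Rachford iteration of~\cite{ma2019}. Classical ADMM has $\theta=1/2$, and the Peaceman--Rachford form has $\theta=1$. A shift adds $\frac12\ip{x}{\Sigma_vx}$ to the cost at $v$, which leaves the total cost unchanged.

\section{Convergence analysis}
\subsection{Preliminaries}
Under Assumption~\ref{as:matrix}, let $C_i=(L_i+M_i)/2$, $R_i=(L_i-M_i)/2$ and
\begin{align*}
\Phi_i(x,g)&=\|g-C_ix\|^2_{R_i^{-1}}-\|x\|_{R_i}^2\\
&=\ip{g-M_ix}{R_i^{-1}(g-L_ix)} .
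\end{align*}
The gradient of a smooth convex function is cocoercive. Applying this to $f_i-\frac12\ip{x}{M_ix}$ in the variable $R_i^{1/2}x$ gives
\begin{equation}\label{eq:sector}
\Phi_i\big(x-x',F_i(x)-F_i(x')\big)\le0 .
\end{equation}
Both upper bounds rest on the following criterion, in which $\Delta$ denotes the difference between two executions of~\eqref{eq:vertex}.

\begin{lemma}\label{le:energy}
Let $\rho\in(0,1)$, and consider a design for which the inverses in~\eqref{eq:vertex} exist. Suppose that matrices $G_{v\ell},G'_{v\ell}\succ0$ satisfy
\begin{align}
G_{u\ell}&\preceq\rho\,G'_{v\ell},\label{eq:elink}\\
\textstyle\sum_{\ell\ni v}\|\Delta s'_{v\ell}\|^2_{G'_{v\ell}}
&\le\textstyle\sum_{\ell\ni v}\|\Delta s_{v\ell}\|^2_{G_{v\ell}}\label{eq:evertex}
\end{align}
for both orderings of every link $\ell=\{u,v\}$ and for every vertex $v$. Let $\|s\|_G^2=\sum\|s_{i\ell}\|^2_{G_{i\ell}}$. Then $\mathcal T$ has a unique fixed point $\bar s$, and for $0<\theta<2/(1+\rho)$,
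\begin{equation}\label{eq:rate}
\|s^{k+1}-\bar s\|_G\le\big(|1-\theta|+\theta\rho\big)\|s^k-\bar s\|_G .
\end{equation}
For $\theta=1$ and $s^0=0$,
\begin{equation}\label{eq:primal}
\|x_i^k-x^\star\|\le C\rho^k\mathcal E,
\end{equation}
where $C$ depends only on the design and on $G,G'$.
\end{lemma}

\begin{IEEEproof}
Apply~\eqref{eq:evertex} at the nodes, then~\eqref{eq:elink}, then~\eqref{eq:evertex} at the groups, and~\eqref{eq:elink} again. This gives $\|\Delta\mathcal Ts\|_G^2\le\rho^2\|\Delta s\|_G^2$. Banach's theorem and the triangle inequality yield~\eqref{eq:rate}.

At the fixed point, $2W_\ell x_i=\bar s_{i\ell}+\bar s_{j\ell}=2W_\ell x_j$, so all vertices compute the same point. Summing their equations shows that this point solves~\eqref{eq:problem}. The variables $y_\ell=\bar s_{i\ell}-W_\ell x^\star$ sum to $F_i(x^\star)+\Sigma_ix^\star$ at node $i$, and to $-\Sigma_jx^\star$ at group $j$. On a tree these equations determine them, so $\|\bar s\|_G=O(\mathcal E)$. Finally, $x_i=\frac12W_\ell^{-1}(s_{i\ell}+s'_{i\ell})$ and~\eqref{eq:evertex} give $\|x_i^k-x^\star\|=O(\|s^k-\bar s\|_G)$.
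\end{IEEEproof}

\begin{remark}
The norm has to differ from the one in~\cite{ma2019}, whose square is $\sum\|s_{i\ell}\|^2/w_\ell$. If some node lies in two groups, a nonzero $\Delta s$ can sum to zero at every node. Both half-steps then preserve that norm of the difference. Hence, for $\theta=1$, the inequality of~\cite[Theorem~2]{ma2019} cannot hold as stated on a path of three nodes. We do not use that theorem.
\end{remark}

\subsection{Linear rate under matrix bounds}
Conditions~\eqref{eq:elink}--\eqref{eq:evertex} couple the weights and the norms nonlinearly. We merge the two into one symmetric $2d\times2d$ matrix $Q_{v\ell}$ for each end of each link. Let $\mathcal S_v$ be the space of tuples $(x,(y_\ell)_{\ell\ni v})$ of vectors in $\R^d$, restricted by $\sum_\ell y_\ell=0$ when $v$ is a group. A \emph{certificate} for $\rho\in(0,1]$ consists of such matrices and numbers $t_i>0$ with
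\begin{subequations}\label{eq:lmi}
\begin{align}
Q_{u\ell}+\rho\,Q_{v\ell}&\succ0,\label{eq:lmi-link}\\
\textstyle\sum_{\ell\ni i}Q_{i\ell}(x,y_\ell)&<t_i\Phi_i\big(x,\textstyle\sum_{\ell\ni i}y_\ell\big),\label{eq:lmi-node}\\
\textstyle\sum_{\ell\ni j}Q_{j\ell}(x,y_\ell)&<0 .\label{eq:lmi-group}
\end{align}
\end{subequations}
The first line is imposed for both orderings of each link. The others are imposed on $\mathcal S_i\setminus\{0\}$ for nodes and on $\mathcal S_j\setminus\{0\}$ for groups. For fixed $\rho$ these are linear matrix inequalities. Let $\rho^\star$ be the infimum of the values of $\rho$ that have a certificate.

\begin{theorem}\label{th:matrix}
Let the hybrid graph be acyclic, and fix $M_i,L_i$. Then $\rho^\star<1$. For every $\rho\in(\rho^\star,1)$ there are a design and a norm $\|\cdot\|_G$ for which~\eqref{eq:rate} and~\eqref{eq:primal} hold on all instances satisfying Assumption~\ref{as:matrix}.
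\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:matrix}.\end{IEEEproof}

The proof is constructive: each link requires two matrix sign functions and one generalized eigendecomposition. The weights are symmetric, but we do not claim that they are positive definite. In general~\eqref{eq:vertex} is therefore a uniquely solvable local equation, which need not be a convex minimization.

\subsection{Linear rate under scalar bounds}
Let the graph now be any connected hybrid graph, and set
\[
\psi(t)=\begin{cases}\sinh^2t&\text{in the gradient case,}\\ \sinh 2t&\text{in the monotone case.}\end{cases}
\]
Define $\eta>0$ by
\begin{equation}\label{eq:eta}
\min_{o}\ \sum_{i=1}^n\delta_i\,\psi\big(\eta\dist(o,i)\big)=\sum_{i=1}^n\alpha_i,
\end{equation}
where $o$ ranges over all points of the metric graph. The left side is continuous and strictly increasing in $\eta$, from $0$ to $\infty$, so $\eta$ is well defined. Fix a minimizer $o$, called the \emph{center}, and put
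\[
r_v=\dist(o,v),\quad a_i=\delta_i\psi(\eta r_i),\quad m_i=\tfrac12\delta_i\psi'(\eta r_i).
\]
For groups put $m_j=0$. Each vertex $v\ne o$ selects as its \emph{parent link} the first link of a shortest path to $o$. If $o$ lies inside a link, both ends select that link. The selected links form a spanning tree. For the parent link $\ell$ of $v$, set
\begin{equation}\label{eq:design}
W_\ell=\sum_{u\text{ in the subtree of }v}m_u,\qquad \Sigma_i=a_i-\alpha_i ,
\end{equation}
where the subtree includes $v$. Groups have no shift. Links of weight zero are discarded, together with the groups that they isolate.

\begin{theorem}\label{th:scalar}
Under Assumption~\ref{as:scalar}, the rule~\eqref{eq:design} defines a design with positive weights. It satisfies~\eqref{eq:rate} and~\eqref{eq:primal} with $\rho=e^{-\eta}$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:scalar}.\end{IEEEproof}

In the gradient case this is the algorithm of~\cite{ma2019} with $\gamma=1$, applied to the convex costs $f_i+\frac12(a_i-\alpha_i)\|x\|^2$.

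\subsection{Tightness of the bounds}
\begin{theorem}\label{th:lower}
Let the hybrid graph be acyclic. Take $\rho=\rho^\star$ under Assumption~\ref{as:matrix}, or $\rho=e^{-\eta}$ in either case of Assumption~\ref{as:scalar}. There is $c>0$ with the following property. For every $k\ge1$ there are $N$ and an instance in the class, with affine $F_i$ and $\mathcal E>0$, such that every variable $x$ held by any node of any span method after $k$ rounds satisfies
\[
\|x-x^\star\|\ge c\,\rho^k\mathcal E .
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:lower}.\end{IEEEproof}

In the monotone case, the linear part of $F_i$ is $\alpha_i\Id$ plus a skew operator. So $F_i$ is $(\alpha_i^2+\delta_i^2)^{1/2}$-Lipschitz, and the rate is also exact for strongly monotone Lipschitz operators.

For graphs with cycles, say that the nodes have \emph{padding parameter} $p$ if the following holds. For every $b>0$ there is a random partition into sets of diameter at most $b$ such that, for each node, the ball of radius $b/p$ around it lies in one part with probability at least $1/2$. One may take $p=O(\log n)$ in general~\cite{bartal}. One may take $p=O(1)$ for planar graphs or graphs excluding a fixed minor~\cite{kpr,rao}, and for bounded doubling dimension~\cite{gkl}.

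\begin{corollary}\label{co:cycles}
Consider either case of Assumption~\ref{as:scalar} on a connected hybrid graph with padding parameter $p$. If a span method achieves $\|x_i^k-x^\star\|\le Ce^{-\eta'k}\mathcal E$ for all $k$, $N$ and all instances, then $\eta'\le(144p+9)\,\eta$.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{ap:cycles}.\end{IEEEproof}

\section{Examples}
In this section all nodes have the same constants $\alpha$ and $\beta=\kappa\alpha$. We compare the number of rounds per unit of $\log(1/\epsilon)$ as $\epsilon\to0$, which is $1/\eta$ for our design.

\textbf{One group.} The center is the group, and the shifts vanish. Equation~\eqref{eq:eta} gives $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for gradients and $\rho=\sqrt{(\kappa-1)/(\kappa+1)}$ for monotone operators. These are the rates of~\cite{gb,giselsson}.

\textbf{Path.} Take gradients and one group per edge. The center is the midpoint, and~\eqref{eq:eta} becomes
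\[
\frac{\sinh n\eta}{n\sinh\eta}=\frac{\kappa+1}{\kappa-1}.
\]
Hence $1/\eta\sim\sqrt{(n^2-1)\kappa/12}$ as $\kappa\to\infty$. With unit weights, the bound in~\cite{ma2019} is of order $n^2\sqrt\kappa$.

\textbf{Star with a tail.} Since $\sinh t\le1.2t$ on $[0,1]$, every point $o$ gives, in the gradient case,
\[
\frac1\eta\le\max\Big\{\max_i\dist(o,i),\ 1.2\Big(\frac\kappa n\sum_i\dist(o,i)^2\Big)^{1/2}\Big\}.
\]
Attach a path of $\lfloor n^{1/3}\rfloor$ nodes to the hub of a star, with one group per edge. Then $1/\eta=O(n^{1/3}+\sqrt\kappa)$. By comparison, the guarantee for accelerated gradient descent through a master node is of order $n^{1/3}\sqrt\kappa$~\cite{scaman}. Comparing the diagonal entries at the hub and at the lightest leaf shows that every gossip matrix has $\chi=\Omega(n)$. The gossip guarantees of~\cite{scaman,kovalev} are thus of order at least $\sqrt{n\kappa}$.

\section{Conclusions and discussion}
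On an acyclic hybrid graph, for each $\rho\in(0,1)$, either some weights make ADMM contract by $\rho$, or no span method has a rate below $\rho$. This settles the preconditioning question of~\cite{ma2019} on such graphs, when shifts are allowed. The design requires knowledge of the graph and of the curvature bounds, and the lower bound lets $N$ grow with the number of rounds. We have not determined the best weights on graphs with cycles, or whether positive definite weights always suffice in Theorem~\ref{th:matrix}.

\appendices
\section{Proof of Theorem~\ref{th:matrix}}\label{ap:matrix}
We first describe the dual of~\eqref{eq:lmi}. Under Assumption~\ref{as:matrix}, call a pair $(x,g)$ \emph{admissible} at node $i$ if $\Phi_i(x,g)\le0$. In the monotone case, call it admissible if $g-\alpha_ix$ is orthogonal to $x$ and has norm at most $\delta_i\|x\|$. Both notions depend only on the Gram matrix of $(x;g)$, up to a positive factor.

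\begin{definition}
A \emph{witness} for $\rho$ assigns to each vertex $v$ its own stack $(x;(y_\ell)_{\ell\ni v})$ of matrices with $d$ rows, such that not all stacks vanish and:
\begin{itemize}
\item $\sum_\ell y_\ell=0$ at each group;
\item $(x,\sum_\ell y_\ell)$ is admissible at each node;
\item $X_{v\ell}\succeq\rho X_{u\ell}$ for both orderings of each link.
\end{itemize}
Here $X_v$ is the Gram matrix of the stack at $v$, and $X_{v\ell}$ is its principal block for $(x;y_\ell)$.
\end{definition}

In a witness, $x\neq0$ at every vertex. Indeed, $X_{u\ell}$ and $X_{v\ell}$ have the same range, so a block that vanishes at one end of a link vanishes at the other. If $x=0$ somewhere, then $x=0$ everywhere, and admissibility gives $\sum_\ell y_\ell=0$ at all vertices. Removing leaves one at a time then shows that every $y_\ell$ vanishes, a contradiction.

\begin{lemma}\label{le:dual}
If $\rho\in(0,1]$ has no certificate, it has a witness. The values with a certificate form the interval $(\rho^\star,1]$, and $\rho^\star<1$.
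\end{lemma}
\begin{IEEEproof}
A linear space of symmetric matrices that contains no positive definite matrix is orthogonal to a nonzero positive semidefinite one. So if~\eqref{eq:lmi} is infeasible, there are multipliers, not all zero: $U_{u\ell}\succeq0$ for~\eqref{eq:lmi-link}, $X_v\succeq0$ with range in $\mathcal S_v$ for the vertex inequalities, and $\mu_i\ge0$ for $t_i>0$. Write $X_v$ as the Gram matrix of a stack. The coefficients of $Q_{v\ell}$ and $t_i$ give
\[
X_{v\ell}=U_{v\ell}+\rho U_{u\ell},\qquad \Phi_i\big(x,\textstyle\sum_\ell y_\ell\big)=-\mu_i .
\]
Thus $X_{v\ell}-\rho X_{u\ell}=(1-\rho^2)U_{v\ell}\succeq0$. If all $X_v$ vanished, so would all multipliers. Hence the $X_v$ form a witness.

A witness for $\rho=1$ would have $X_{u\ell}=X_{v\ell}$. Then $xx^\tp$ and $\ip{x}{y_\ell}$ agree at both ends of each link. Summing $\ip{x}{y_\ell}$ over all links gives zero when the links are arranged by groups. It gives at least $\ip{x}{\sum_iM_ix}>0$ when they are arranged by nodes, because $\Phi_i(x,g)\le0$ implies $\ip{g-M_ix}{x}\ge0$. So $\rho=1$ has a certificate.

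The set of values with a certificate is open in $(0,1]$, as the inequalities are strict. It is closed upward, because for $\rho<\rho'\le1$ the matrix $Q_{u\ell}+\rho'Q_{v\ell}$ is a positive combination of the two matrices in~\eqref{eq:lmi-link}.
\end{IEEEproof}

Fix $\rho\in(\rho^\star,1)$. Its certificates form a nonempty open convex cone. We turn one of them into a design.

\emph{Step 1: in any certificate, each $Q_{v\ell}$ has $d$ positive and $d$ negative eigenvalues.}
Deleting $\ell=\{i,j\}$ splits the tree in two. Let $K_\ell$ be the sum of the matrices $C_{i'}$ on the side of $i$, and $K'_\ell$ the sum on the side of $j$. We claim that, for $x\ne0$,
\begin{equation}\label{eq:signs}
Q_{i\ell}(x,K_\ell x)<0,\qquad Q_{j\ell}(x,-K'_\ell x)<0 .
\end{equation}
By~\eqref{eq:lmi-link}, wherever one form of a link is negative, the other is positive. We use induction on the number of vertices on the side concerned.

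At node $i$, take $y_\ell=K_\ell x$, and $y_{\ell'}=-K'_{\ell'}x$ on its other links. These sum to $C_ix$, so the right side of~\eqref{eq:lmi-node} is negative. The terms with $\ell'\ne\ell$ are positive by induction, and the first claim follows. At group $j$, take $y_\ell=-K'_\ell x$ and $y_{\ell'}=K_{\ell'}x$, and use~\eqref{eq:lmi-group} in the same way. By~\eqref{eq:signs}, each form is negative definite on one $d$-dimensional subspace and positive definite on another.

\emph{Step 2: an involution on certificates.}
Let $\Omega=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ and $Q^\sharp=-\Omega^\tp Q^{-1}\Omega$. We claim that $(Q_{v\ell}^\sharp,1/t_i)$ is again a certificate.

We use the dualization lemma of robust control~\cite{scherer}: if a symmetric $2q\times2q$ matrix $P$ has $q$ eigenvalues of each sign and is negative definite on a $q$-dimensional space $\mathcal S$, then $P^{-1}$ is positive definite on $\mathcal S^\perp$. This follows from Sylvester's law, since $P^{-1}\mathcal S^\perp$ is the $P$-orthogonal complement of $\mathcal S$.

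At node $i$, take $P=\diag((Q_{i\ell})_\ell,-t_i\Phi_i)$. Let $\mathcal S$ consist of the tuples $((\xi_\ell)_\ell,\xi_0)$ with $\xi_\ell=(x;y_\ell)$ and $\xi_0=(x;\sum_\ell y_\ell)$. It has half the ambient dimension. Any two of its elements satisfy $\sum_\ell\xi_\ell^\tp\Omega\xi'_\ell=\xi_0^\tp\Omega\xi_0'$, so $\mathcal S^\perp$ consists of the tuples $((\Omega\xi_\ell)_\ell,-\Omega\xi_0)$. The lemma gives
\[
\textstyle\sum_\ell Q^\sharp_{i\ell}(x,y_\ell)<t_i^{-1}\Phi_i^\sharp(x,\sum_\ell y_\ell).
\]
Moreover $\Phi_i^\sharp=\Phi_i$. Indeed, $\diag(-R_i,R_i^{-1})$ is fixed by $\sharp$, and $\sharp$ commutes with congruence by the map $(x;g)\mapsto(x;g-C_ix)$, which preserves $\Omega$.

A group is treated in the same way, without the block $\xi_0$. For a link, apply the lemma to $-\diag(Q_{u\ell},\rho Q_{v\ell})$ and $\mathcal S=\{(\xi,\xi)\}$. This gives $Q_{u\ell}^{-1}+\rho^{-1}Q_{v\ell}^{-1}\prec0$, that is, $Q_{v\ell}^\sharp+\rho Q_{u\ell}^\sharp\succ0$.

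\emph{Step 3: a certificate fixed by the involution.}
For $z\ge0$, replace each matrix $Q$ of a certificate by $Q(z)=(Q+z^2Q^\sharp)^\sharp$, and each $t_i$ by $(t_i+z^2/t_i)^{-1}$. By Step~2 the result is a certificate.

Put $B=\Omega Q$, so that $\Omega Q^\sharp=B^{-1}$. By Step~1, $B+z^2B^{-1}$ is nonsingular for all $z\ge0$. Hence $B$ has no eigenvalue on the imaginary axis, and $\Omega Q(z)=B(B^2+z^2I)^{-1}$. For such a matrix, the integral
\[
\operatorname{sign}B=\frac2\pi\int_0^\infty B(B^2+z^2I)^{-1}\,dz
\]
converges and has square $I$~\cite[Ch.~5]{higham}. Integration preserves the strict inequalities~\eqref{eq:lmi}. The matrices $\frac2\pi\int_0^\infty Q(z)\,dz$ therefore belong to a certificate, and we may assume that
\begin{equation}\label{eq:selfdual}
Q_{v\ell}\,\Omega\,Q_{v\ell}=-\Omega .
\end{equation}

\emph{Step 4: the weights.}
Fix $\ell=\{i,j\}$. Since $Q_{i\ell}+Q_{j\ell}\succ0$, some basis $(\xi_a)$ diagonalizes both forms, with values $p_a$ for $Q_{i\ell}$ and $q_a=1-p_a$ for $Q_{j\ell}$. By Step~1, $d$ basis vectors have $p_a<0<q_a$, and the other $d$ have $q_a<0<p_a$. Call their spans $\mathcal U$ and $\mathcal V$.

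By~\eqref{eq:selfdual}, $T=Q_{j\ell}^{-1}Q_{i\ell}$ satisfies $T^\tp\Omega T=\Omega$. Its eigenvalues $\lambda_a=p_a/q_a$ lie in $(-1,0)$ on $\mathcal U$ and below $-1$ on $\mathcal V$. Since $(1-\lambda_a\lambda_b)\xi_a^\tp\Omega\xi_b=0$, the form $\Omega$ vanishes on each of the two spaces.

We may assume that both spaces are graphs over $x$. To see this, let $(X;Y)$ be a basis matrix of one of them. Then $X^\tp Y=Y^\tp X$, so $(X+\mathrm iY)^*(X+\mathrm iY)=X^\tp X+Y^\tp Y\succ0$. The polynomial $\det(X+\lambda Y)$ is thus nonzero. For small $\varepsilon\neq0$, the rotation $\exp(\varepsilon\Omega)$ therefore maps both spaces to graphs. It preserves $\Omega$, and the corresponding congruence of the two forms preserves the strict inequalities~\eqref{eq:lmi}. Hence
\[
\mathcal U=\{y=W_{j\ell}x\},\qquad\mathcal V=\{y=-W_{i\ell}x\}.
\]
The two matrices are symmetric because $\Omega$ vanishes on these spaces. Their sum is nonsingular because $\mathcal U\cap\mathcal V=\{0\}$. Define
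\[
W_\ell=\tfrac12(W_{i\ell}+W_{j\ell}),\qquad\Sigma_v=\textstyle\sum_{\ell\ni v}(W_{v\ell}-W_\ell).
\]
The shifts sum to zero, so this is a design.

\emph{Step 5: the norms.}
The maps $\sigma=W_{i\ell}x+y$ and $\sigma'=W_{j\ell}x-y$ are coordinates adapted to $\mathcal U\oplus\mathcal V$. So there are positive definite matrices with
\begin{align*}
Q_{i\ell}(x,y)&=\|\sigma'\|^2_{G'_{i\ell}}-\|\sigma\|^2_{G_{i\ell}},\\
Q_{j\ell}(x,y)&=\|\sigma\|^2_{G'_{j\ell}}-\|\sigma'\|^2_{G_{j\ell}} .
\end{align*}
Then~\eqref{eq:lmi-link} gives~\eqref{eq:elink}.

In~\eqref{eq:vertex} at node $i$, put $y_\ell=s_{i\ell}-W_{i\ell}x_i$. These sum to $F_i(x_i)$, the input is $\sigma$, and the output is $\sigma'$. At group $j$, put $y_\ell=W_{j\ell}x_j-s_{j\ell}$. These sum to zero, the input is $\sigma'$, and the output is $\sigma$. Apply~\eqref{eq:lmi-node} and~\eqref{eq:lmi-group} to each column of a difference of two executions, and add. With~\eqref{eq:sector} this gives~\eqref{eq:evertex}.

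\emph{Step 6: solvability.}
The map inverted in~\eqref{eq:vertex} is $F_v+W$, where $W=\sum_\ell W_{v\ell}$. At a group, suppose that $Wx=0$ with $x\neq0$. Then $y_\ell=W_{j\ell}x$ makes every $\sigma'$ vanish, contrary to~\eqref{eq:lmi-group}.

At a node, $y_\ell=-W_{i\ell}x$ makes every $\sigma$ vanish, so~\eqref{eq:lmi-node} gives $\Phi_i(x,-Wx)>0$ for $x\ne0$. Therefore $\|g+Wx\|$ has a positive minimum $c_0$ on the compact set $\{\|x\|=1,\ \Phi_i(x,g)\le0\}$. By~\eqref{eq:sector}, the continuous map $F_i+W$ multiplies distances by at least $c_0$. It is injective with closed image, and its image is open by invariance of domain. So it is bijective. Lemma~\ref{le:energy} completes the proof.

\section{Proof of Theorem~\ref{th:scalar}}\label{ap:scalar}
\emph{The design is well defined.}
The shifts sum to zero by~\eqref{eq:eta}. Distances in the selected tree are at least those in the graph, and they agree when measured from $o$. Hence $o$ also minimizes the sum in~\eqref{eq:eta} for the tree metric. If $o$ lies inside a link, the derivative along that link vanishes. This says that the two sides have equal sums of $m_i$, so both ends assign the same weight to the link. Every node other than $o$ has $m_i>0$, so the links of positive weight form a tree containing all nodes. The operator $F_i+\Sigma_i$ is continuous and monotone, so the inverses in~\eqref{eq:vertex} exist.

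\emph{Links.}
Let $\epsilon_{v\ell}=1$ if $\ell$ is the parent link of $v$, and $\epsilon_{v\ell}=-1$ otherwise. Every link $\ell=\{u,v\}$, including one that contains $o$, satisfies
\begin{equation}\label{eq:half}
\epsilon_{u\ell}r_u+\epsilon_{v\ell}r_v=\tfrac12 .
\end{equation}
Set
\[
G_{v\ell}=e^{-2\eta\epsilon_{v\ell}r_v}/W_\ell,\qquad G'_{v\ell}=e^{2\eta\epsilon_{v\ell}r_v}/W_\ell .
\]
Then~\eqref{eq:elink} holds with equality for $\rho=e^{-\eta}$.

\emph{Vertices.}
Fix $v$, put $\tau=\eta r_v$, and drop the index $v$. For two executions, let $x$ be the difference of the points and $g$ the difference of the values of $F+\Sigma$. Then $\Delta s_\ell=W_\ell x+y_\ell$ and $\Delta s'_\ell=W_\ell x-y_\ell$, with $\sum_\ell y_\ell=g$. The left side of~\eqref{eq:evertex} minus its right side is
\begin{equation}\label{eq:excess}
2\sinh2\tau\sum_\ell\epsilon_\ell\Big(W_\ell\|x\|^2+\frac{\|y_\ell\|^2}{W_\ell}\Big)-4\cosh2\tau\,\ip{x}{g}.
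\end{equation}
If $v=o$, then $\tau=0$ and this is nonpositive by monotonicity.

Otherwise let $\ell_0$ be the parent link. We have $W_{\ell_0}=m+\sum_{\ell\ne\ell_0}W_\ell$ and $y_{\ell_0}=g-\sum_{\ell\ne\ell_0}y_\ell$. The Cauchy--Schwarz inequality gives
\[
\frac{\|y_{\ell_0}\|^2}{W_{\ell_0}}\le\frac{\|g\|^2}{m}+\sum_{\ell\ne\ell_0}\frac{\|y_\ell\|^2}{W_\ell}.
\]
At a group, $m=0$ and $g=0$, the first term on the right is absent, and~\eqref{eq:excess} is nonpositive. At a node it remains to prove
\begin{equation}\label{eq:local}
\|g\|^2+m^2\|x\|^2\le2m\coth2\tau\,\ip{x}{g}.
\end{equation}

In the gradient case, \eqref{eq:sector} reads $\ip{g-ax}{g-(a+\delta)x}\le0$. This is~\eqref{eq:local}, because $a(a+\delta)=m^2$ and $2a+\delta=2m\coth2\tau$.

In the monotone case, $h=g-ax$ satisfies $\ip{h}{x}\ge0$ and $\|h\|\le\delta\|x\|$. Here $a^2+\delta^2=m^2$ and $a\coth2\tau=m$. The left side of~\eqref{eq:local} is at most $2m^2\|x\|^2+2a\ip{h}{x}$. The right side equals $2m^2\|x\|^2+2m\coth2\tau\ip{h}{x}$, and $a\le m\coth2\tau$. Lemma~\ref{le:energy} now applies.

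\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
The claim is trivial if $\rho=0$, so let $\rho\in(0,1)$.

\emph{Step 1: a witness exists.}
Under Assumption~\ref{as:matrix} this is Lemma~\ref{le:dual}. Under Assumption~\ref{as:scalar} we may suppose that $\alpha_i=a_i$. Indeed, the shifts preserve $x^\star$ and the class of span methods, and change $\mathcal E$ by a bounded factor. All links have positive weight, since no group is a leaf. We specify the rows $\tilde y_\ell$, where $\tilde y_\ell=y_\ell$ at a node and $\tilde y_\ell=-y_\ell$ at a group.

At $v\ne o$, with $\tau=\eta r_v$, take
\[
x=(e^\tau,e^{-\tau}),\quad\bar x=(e^\tau,-e^{-\tau}),\quad\tilde y_\ell=\epsilon_{v\ell}W_\ell\bar x .
\]
Then $g=\sum_\ell\tilde y_\ell=m_v\bar x$, which vanishes at groups. At a node, use $\|x\|^2=\|\bar x\|^2=2\cosh2\tau$ and $\ip{x}{\bar x}=2\sinh2\tau$. In the gradient case~\eqref{eq:local} holds with equality, so $\Phi_i(x,g)=0$. In the monotone case $\ip{g-a_ix}{x}=0$ and $\|g-a_ix\|^2=(m_i^2-a_i^2)\|x\|^2=\delta_i^2\|x\|^2$. So the pair is admissible.

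If $o$ is a vertex, moving it along a link cannot decrease the sum in~\eqref{eq:eta}. Thus the links at $o$ satisfy $W_\ell\le m_o+\sum_{\ell'\ne\ell}W_{\ell'}$. By the polygon inequality, there are unit rows $\nu_\ell\in\R^2$ with $\|\sum_\ell W_\ell\nu_\ell\|\le m_o$. Take $x=\sqrt2\,(1,0,0)$ and $\tilde y_\ell=\sqrt2\,W_\ell(0,\nu_\ell)$. We have $m_o=\delta_o$ for a node in the monotone case, and $m_o=0$ otherwise. A central node also has $a_o=0$. So the required condition holds at $o$.

At every vertex, the rows $W_\ell x\pm\tilde y_\ell$ are orthogonal, with squared norms $4W_\ell^2e^{\pm2\eta\epsilon_{v\ell}r_v}$. In the coordinates $W_\ell x\pm y_\ell$, the matrices $X_{u\ell}$ and $X_{v\ell}$ are therefore diagonal. By~\eqref{eq:half}, their entries have ratios $e^{\pm\eta}$. This is a witness for $e^{-\eta}$.

\emph{Step 2: nested projections.}
Root the tree at a node. Let $h_v$ be the distance of $v$ from the root, and fix an integer $D\ge\max_vh_v$. The \emph{times} of $v$ are $-D+h_v,\,-D+h_v+1,\dots,k+D-h_v$. For a node they include $0,\dots,k$.

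We construct $x^\star,y_\ell^\star\in\R^{d\times N}$, and an orthogonal projection $\Pi_v^t$ on $\R^N$ for each time $t$ of each vertex $v$. With $Y_v=(x^\star;(y^\star_\ell)_{\ell\ni v})$, they will satisfy:
\begin{enumerate}
\item[(a)] $Y_v\Pi_v^tY_v^\tp=\rho^{2t}X_v$;
\item[(b)] $\Pi_v^{t+1}\preceq\Pi_v^t$, and $\Pi_v^{t+1/2}\preceq\Pi_u^t$ for adjacent $u,v$, whenever both sides are defined;
\item[(c)] the columns of $Y_v$ lie in the range of $X_v$, and $\|Y_v\|$ is bounded independently of $k$.
\end{enumerate}

We need one building block. For $S\succeq0$, let $Z(S)$ have column blocks $c_tS^{1/2}$ for $t=-D,-D+\frac12,\dots,k+D$. Here $c_t^2=\rho^{2t}(1-\rho)$, except that $c_{k+D}=\rho^{k+D}$. If $E^t$ projects onto the blocks of index at least $t$, then
\[
Z(S)E^tZ(S)^\tp=\rho^{2t}S .
\]
At the root $v$, take $Y_v=Z(X_v)$ and $\Pi_v^t=E^t$.

Now add a child $v$ of a treated vertex $u$, through the link $\ell$. The stack $\xi=(x^\star;y^\star_\ell)$ is already defined. For consecutive times $t,t+1$ of $u$, put
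\begin{gather*}
P=\Pi_u^t-\Pi_u^{t+1},\qquad A=\xi P\xi^\tp=\rho^{2t}(1-\rho^2)X_{u\ell},\\
B=\rho^{2t+1}(X_{v\ell}-\rho X_{u\ell}).
\end{gather*}
The witness inequalities give $0\preceq B\preceq A$. So $T=P\xi^\tp A^\dagger BA^\dagger\xi P$ satisfies $0\preceq T\preceq P$ and $\xi T\xi^\tp=B$.

Double $N$ once: pad all data with zeros, and replace every existing projection $\Pi$ by $\diag(\Pi,\Pi)$. Using Halmos's dilation of $T$, define for each such $t$
\[
\Pi_v^{t+1/2}=\Pi_u^{t+1}+\begin{pmatrix}T&(T-T^2)^{1/2}\\(T-T^2)^{1/2}&P-T\end{pmatrix}.
\]
The last matrix is a projection below $\diag(P,P)$, so (b) holds. Also $\xi\Pi_v^{t+1/2}\xi^\tp=\rho^{2t+2}X_{u\ell}+B=\rho^{2t+1}X_{v\ell}$.

It remains to define $y^\star$ on the other links of $v$, if there are any. The Schur complement gives a matrix $J$ and $S\succeq0$ with
\[
X_v=(I;J)\,X_{v\ell}\,(I;J)^\tp+\diag(0,S).
\]
Append new columns that carry $Z(S)$, and pad the old data with zeros. Extend every projection with time $t$ by $E^t$ on these columns. Let the remaining rows of $Y_v$ be $J\xi+Z(S)$. Then (a) holds at $v$, and (a) and (b) persist elsewhere. The columns of $\xi$ lie in the range of $X_{u\ell}$, which equals that of $X_{v\ell}$. Since $J$, $S$ and $D$ do not depend on $k$, (c) follows.

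\emph{Step 3: the instance.}
Put $g_i^\star=\sum_{\ell\ni i}y^\star_\ell$. By (c), the $y_\ell^\star$ sum to zero at each group, so $\sum_ig_i^\star=0$.

Fix a node $i$. Split $\R^{d\times N}$ into the orthogonal blocks $\{x:xP=x\}$, where $P$ ranges over $I-\Pi_i^0$, the differences $\Pi_i^t-\Pi_i^{t+1}$ for $0\le t<k$, and $\Pi_i^k$. Left multiplication preserves each block. On every block but the first, (a) shows that $(x,g)=(x^\star P,g_i^\star P)$ is admissible, with $x\ne0$. We choose a linear map $H_i$ on that block with $H_ix=g$, as follows.
\begin{itemize}
\item For gradients, $\|R_i^{-1/2}(g-C_ix)\|\le\|R_i^{1/2}x\|$. Some multiple $S$ of a self-adjoint isometry of the block (a reflection or the identity) maps the second vector to the first and has $\|S\|\le1$. Take $H_i=C_i+R_i^{1/2}SR_i^{1/2}$. It is self-adjoint and lies between $M_i$ and $L_i$.
\item In the monotone case, put $h=g-\alpha_ix$ and take
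\[
H_iz=\alpha_iz+\frac{\ip{x}{z}h-\ip{h}{z}x}{\|x\|^2}.
\]
The second term is skew and has norm at most $\delta_i$.
\end{itemize}
On the first block take $H_i=C_i$ or $H_i=\alpha_i\Id$, respectively. Then $F_i(x)=g_i^\star+H_i(x-x^\star)$ belongs to the class, and $x^\star$ solves~\eqref{eq:problem}. By (c), $\mathcal E$ is bounded independently of $k$.

\emph{Step 4: what a node can hold.}
Let $\mathcal K_i^t=\{x:x\Pi_i^t=0\}$ for $0\le t\le k$. This space is invariant under $H_i$ and under left multiplication. It also contains $F_i(0)=g_i^\star-H_ix^\star$. So $F_i+W$ maps it into itself, and onto itself when this affine map is bijective. By (b), $\mathcal K_{i'}^t\subset\mathcal K_i^{t+1}$ whenever $i$ and $i'$ share a group.

By induction, everything held by node $i$ after $t$ rounds lies in $\mathcal K_i^t$. For $x\in\mathcal K_i^k$, (a) gives
\[
\|x-x^\star\|\ge\|x^\star\Pi_i^k\|=c_i\rho^k .
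\]
Here $c_i>0$ is the norm of the block $x$ of the witness at node $i$, which does not depend on $k$. This proves the theorem.

\section{Proof of Corollary~\ref{co:cycles}}\label{ap:cycles}
The argument adapts Rabinovich's embeddings into the line~\cite{rabinovich}. We may assume $\eta'>0$. For $h\in\R^n$, let
\[
\|h\|_\psi=\inf\big\{\lambda>0:\textstyle\sum_i\delta_i\psi(|h_i|/\lambda)\le\bar\alpha\big\}.
\]
Since $\psi$ is convex and increasing with $\psi(0)=0$, this is a norm, and it is monotone in $|h|$. By~\eqref{eq:eta}, $1/\eta\le\|\dist(o',\cdot)\|_\psi$ for every node $o'$.

Call $\sum_{i\in S}\delta_i/\sum_i\delta_i$ the \emph{mass} of a set $S$ of nodes. We claim that every set $S$ of mass at least $1/8$ satisfies
\begin{equation}\label{eq:sets}
\|\mathbf 1\|_\psi\le8\|\mathbf 1_S\|_\psi,\qquad\|\dist(S,\cdot)\|_\psi\le9/\eta' .
\end{equation}
The first inequality follows from $\psi(t/8)\le\psi(t)/8$.

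For the second, let $h=\dist(S,\cdot)$, which we may assume is nonzero. Merge each level set of $h$ into one node, with the summed constants $\hat\alpha_l,\hat\delta_l$, and join consecutive levels by a group. An instance $(\hat F_l)$ on this path gives an instance on the original graph with the same solution, namely
\[
F_i=\alpha_i\Id+(\delta_i/\hat\delta_l)(\hat F_l-\hat\alpha_l\Id),\qquad l=h_i .
\]
Their sizes $\mathcal E$ agree up to a constant. Nodes of one group lie in equal or consecutive levels, so a span method on the path can simulate the given method. Theorem~\ref{th:lower} for the path then gives $\|h-b\mathbf 1\|_\psi\le1/\eta'$ for some real $b$. As $h$ vanishes on $S$, we have $\|b\mathbf 1\|_\psi\le8\|b\mathbf 1_S\|_\psi\le8/\eta'$. This proves~\eqref{eq:sets}.

Let $R$ be the least integer such that the ball of radius $R$ around some node $o'$ has mass at least $1/4$. Applying~\eqref{eq:sets} to this ball gives
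\[
1/\eta\le\|\dist(o',\cdot)\|_\psi\le R\|\mathbf 1\|_\psi+9/\eta' .
\]
If $R=0$ we are done. Otherwise take a padded partition with diameters at most $R/2$. By the choice of $R$, each part has mass below $1/4$. In some outcome, the padded nodes have total mass at least $1/2$.

Collect the padded nodes of one part after another until their mass reaches $1/8$, and call this set $S_1$. Its mass is below $3/8$. The remaining padded nodes form a set $S_2$ of mass at least $1/8$, at distance at least $R/(2p)$ from $S_1$. By~\eqref{eq:sets},
\[
\frac R{2p}\|\mathbf 1\|_\psi\le8\Big\|\frac R{2p}\mathbf 1_{S_2}\Big\|_\psi\le8\|\dist(S_1,\cdot)\|_\psi\le\frac{72}{\eta'} .
\]
Hence $1/\eta\le(144p+9)/\eta'$.

\end{document}
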